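\documentclass[a4paper,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Unc}{\mathcal{U}}
\newcommand{\Low}{\mathcal{L}}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A Converse to the MILP Reformulation of AAR LCPs]
{A Converse to the Mixed-Integer Reformulation of Affinely Adjustable
  Robust Linear Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Biefel and Schmidt reformulated affinely adjustable robust linear
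  complementarity problems (LCPs) of order~$n$ with polyhedral
  uncertainty as mixed-integer linear feasibility problems (MILPs)
  with $n$ binary variables, none of which is needed if the matrix is
  positive semidefinite. We prove a converse. Every rational MILP with
  $m$ binary variables and any number of continuous variables and
  constraints reduces in polynomial time to such an LCP of order $m+3$
  with one here-and-now variable, or of order $m+O(\log m)$ with none.
  The LCP matrix and the nominal vector depend only on~$m$. The MILP
  is encoded in the uncertainty polytope, whose dimension may exceed
  the order. Every scenario is solved by forward substitution, and the
  matrix can be scaled so that it differs from a nonsymmetric positive
  definite matrix in one entry by an arbitrarily small amount. It
  follows under the Exponential Time Hypothesis that no
  polynomial-time reformulation saves $\omega(n/\log n)$ of the $n$
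  binary variables. For uncertainty polytopes given by an oracle, we
  show unconditionally that $2^{n-3}$ queries are necessary in the
  worst case, which is optimal up to a polynomial factor.
\end{abstract}

\keywords{Linear complementarity problems, adjustable robustness,
  mixed-integer linear optimization, lower bounds}
\subjclass[2020]{90C33, 90C17, 90C11, 90C60}

\maketitle

\section{Introduction}
\label{sec:introduction}

This note is about the limits of mixed-integer and linear
reformulations of affinely adjustable robust (AAR) linear
complementarity problems (LCPs). For $M\in\R^{n\times n}$ and
$q\in\R^n$, the deterministic LCP$(q,M)$ of order~$n$ asks for a
vector~$z$ with
\begin{equation*}
  0\leq z\perp Mz+q\geq 0,
\end{equation*}
which means that both vectors are nonnegative and that their inner
product is zero. The standard reference is~\cite{CPS}. In the AAR
version, $q$ depends affinely on an uncertain parameter~$u$, and $z$
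has to be an affine function of~$u$ that solves all scenarios.

Strictly robust LCPs were analyzed by Xie and Shanbhag~\cite{XS}.
Biefel, Liers, Rolfes, and Schmidt~\cite{BLRS} carried the affine
decision rules of~\cite{BGGN} over to LCPs with box uncertainty.
Biefel and Schmidt~\cite{BS} then characterized AAR solutions for
convex and compact uncertainty sets. For polyhedral sets, they derived
a mixed-integer linear feasibility problem (MILP) with $n$ binary
variables, and they showed that a linear program suffices if $M$ is
positive semidefinite. This leaves three ways to improve on~\cite{BS}:
one may try to use fewer binary variables, to relax semidefiniteness,
or to avoid enumerating $2^n$ index sets when the uncertainty set has
no short description.

As far as we know, the only available lower bounds are those inherited
from the deterministic problem, which is NP-complete~\cite{Chung},
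even for $P_0$-matrices~\cite{KMNY}. They say nothing about matrices
whose deterministic LCPs are easy. Moreover, the usual encoding of an
MILP as an LCP spends a complementarity condition on every variable
and on every constraint. It is thus conceivable that the MILPs
of~\cite{BS} are much simpler than general ones with $n$ binary
variables.

We show that they are not. For each $m\geq2$, we give one triangular
matrix of order $n=m+3$ with entries $0,1,2$ and one nominal vector
for which the following holds if the first variable is here-and-now.
\begin{enumerate}
\item Every rational MILP with $m$ binary variables can be encoded in
  polynomial time in the uncertainty polytope, so that its feasible
  binary vectors correspond bijectively to the AAR solutions
  (Theorem~\ref{thm:main}). The polytope has auxiliary coordinates on
  which the LCP data do not depend; see Remark~\ref{rem:rank}.
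\item Under the Exponential Time Hypothesis (ETH), these instances
  have no polynomial-time reformulation with $n-\omega(n/\log n)$
  binary variables (Corollary~\ref{cor:eth}).
\item If the uncertainty polytope is given by an oracle, deterministic
  algorithms need $2^{n-3}$ queries and randomized ones a third of
  that (Theorem~\ref{thm:oracle}).
\end{enumerate}
Each scenario of these instances is solved by forward substitution, so
the difficulty is caused entirely by the restriction to affine rules.
The matrix is row sufficient and, after a diagonal scaling, an
arbitrarily small change of one entry makes it positive definite.

Our construction starts from the triangular matrix of
Murty~\cite{Murty}, for which a line passes through all complementary
cones. Encoding a binary vector in one continuous variable is also the
idea behind the NP-hardness proof of Sugishita and Carvalho~\cite{SC}
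for bilevel problems with one upper-level variable. What is new here
is that the binary vector appears as the \emph{slope} of the decision
rule. A single robust sign condition can then test it against
arbitrarily many constraints, which keeps the order at $m+3$. For the
complexity classes of robust linear and integer programs
see~\cite{PKGH}, and for lower bounds on the number of integer
variables in formulations of combinatorial polytopes see~\cite{CWZ}.

Section~\ref{sec:problem} fixes the setting and
Section~\ref{sec:main} contains the results listed above.
Section~\ref{sec:remarks} treats matrix classes, problems without
here-and-now variables, and mixed LCPs.

\section{Problem Statement}
\label{sec:problem}

Let $M\in\R^{n\times n}$, $q\in\R^n$, and $T\in\R^{n\times k}$, and
let $\Unc\subset\R^k$ be convex and compact with $0\in\relint(\Unc)$.
For a rule $z\colon\Unc\to\R^n$, we write $w(u)=Mz(u)+q+Tu$. An affine
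rule $z(u)=Du+r$ is an \emph{AAR solution} of LCP$(q,M,T,\Unc)$ with
$h$ here-and-now variables if the first $h$ rows of~$D$ vanish and
\begin{equation}
  \label{eq:aar}
  0\leq z(u)\perp w(u)\geq 0\quad\text{for all }u\in\Unc.
\end{equation}
Rules that agree on~$\Unc$ are identified, and we often omit the
argument~$u$. As usual for LCPs, positive (semi)definite matrices need
not be symmetric. We write $[m]=\{1,\dotsc,m\}$.

It is convenient to let binary variables take the values $\pm1$. By an
\emph{MILP with $m$ binary variables} we mean a problem
\begin{equation}
  \label{eq:milp}
  \text{Find}\quad x\in\{\pm1\}^m,\ y\in\R^{m'}
  \quad\text{s.t.}\quad Ax+By\leq d
\end{equation}
with rational data. We assume $m\geq2$ and that the inequalities
$-1\leq x_i\leq1$ are part of the system. A binary vector~$x$ is
\emph{feasible} if it extends to a solution of~\eqref{eq:milp}.

From now on, the rows and columns of~$M$ are numbered $0,\dotsc,n-1$,
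so that $h=1$ means that $z_0$ is constant. Let $\Low$ be the class of
lower triangular matrices with diagonal $(0,1,\dotsc,1)$. All
instances that we construct satisfy
\begin{equation}
  \label{eq:shape}
  M\in\Low,\qquad q_0=0,\qquad T_{0,\cdot}=0.
\end{equation}
Then $w_0=0$, and for $i\geq1$ the quantity $s_i=w_i-z_i$ is an affine
function of $u$ and $z_0,\dotsc,z_{i-1}$.

\begin{lemma}
  \label{lem:sign}
  Under~\eqref{eq:shape}, a rule satisfies~\eqref{eq:aar} if and only
  if $z_0\geq0$ and
  \begin{equation}
    \label{eq:forward}
    z_i=\max\{0,-s_i\},\quad i\in[n-1].
  \end{equation}
  In this case, $|s_i|=s_i+2z_i=z_i+w_i$. If $z_0$ is affine, the rule
  given by~\eqref{eq:forward} is affine if and only if no $s_i$ takes
  both positive and negative values on~$\Unc$.
\end{lemma}
\begin{proof}
  The only solution of $0\leq z_i\perp z_i+s_i\geq0$ is
  $z_i=\max\{0,-s_i\}$. If $z_0,\dotsc,z_{i-1}$ are affine, then so
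  is~$s_i$, and $\max\{0,-s_i\}$ is affine on the convex set~$\Unc$ if
  and only if $s_i$ does not change its sign there. The claim follows
  by induction.
\end{proof}

We call~\eqref{eq:forward} the rule \emph{generated by}~$z_0$. Note
that every constant $z_0\geq0$ generates a continuous and piecewise
affine rule that solves all scenarios.

The next lemma is routine. It turns an extended formulation into an
admissible uncertainty set.

\begin{lemma}
  \label{lem:lift}
  Let $Q\subseteq\R^{k}\times\R^{k'}$ be a polyhedron given by
  rational inequalities whose projection $W$ onto $\R^k$ is bounded
  and satisfies $0\in\relint(W)$. Then one can compute in polynomial
  time an inequality description of a polytope
  $\Unc\subset\R^{k}\times\R^{k'}$ with projection~$W$ and
  $0\in\relint(\Unc)$.
\end{lemma}
\begin{proof}
  The preimage in~$Q$ of a vertex of~$W$ is a nonempty face of~$Q$,
  and it thus contains a point of polynomial encoding
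  length~\cite[Chapter~10]{Schrijver}. Hence, the intersection $Q'$
  of~$Q$ with a large box of polynomial encoding length still projects
  onto~$W$. Since $\relint(Q')$ projects onto $\relint(W)$, it
  contains a point $(0,\bar\lambda)$. We find one by linear
  programming: determine the implicit equations of~$Q'$ and maximize
  the least slack of the other inequalities with the first $k$
  coordinates fixed to zero. Now take $\Unc=Q'-(0,\bar\lambda)$.
\end{proof}

\section{Main Results}
\label{sec:main}

Let $m\geq2$ and $\gamma\in\{0,1\}$, and let $\tau,v_1,\dotsc,v_m$ be
affine functions of~$u$. We set
\begin{equation*}
  c_i=3^{m-i}(m+2),\quad p_i=c_i+v_i\quad\text{for }i\in[m],
  \qquad p_{m+1}=\gamma+m(1+\tau),
\end{equation*}
and consider the uncertain LCP of order $m+3$ with $w_0=0$ and
\begin{subequations}
  \label{eq:lcp}
  \begin{align}
    w_i&=z_i+2\sum_{j=0}^{i-1}z_j-\sum_{j=1}^{i}p_j,\qquad i\in[m+1],\\
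    w_{m+2}&=z_{m+2}+z_{m+1}-2m\tau.
  \end{align}
\end{subequations}
Its matrix $M^m\in\Low$ depends only on~$m$. The rows and columns
$1,\dotsc,m+1$ form Murty's matrix. We first characterize the AAR
solutions and then choose the uncertainty set.

\begin{theorem}
  \label{thm:char}
  Suppose that $\tau,v_1,\dotsc,v_m$ map $\Unc$ into $[-1,1]$ and that
  $\tau$ takes both positive and negative values on~$\Unc$. Then the
  AAR solutions of~\eqref{eq:lcp} with $h=1$ are exactly the rules
  generated by $z_0=\pi_1(\theta+\pi^\top c)/2$, where
  $(\pi,\theta)\in\{\pm1\}^m\times\R$ satisfies
  \begin{equation}
    \label{eq:key}
    0\leq\theta-\pi^\top v\leq\gamma+m(1-|\tau|)\quad\text{on }\Unc.
  \end{equation}
  For such a rule, $z_m+w_m=\theta-\pi^\top v$.
\end{theorem}
\begin{proof}
  Subtracting consecutive rows and using $|s_i|=s_i+2z_i$, we see that
  every generated rule satisfies
  \begin{equation}
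    \label{eq:tent}
    s_1=2z_0-p_1,\qquad s_{i+1}=|s_i|-p_{i+1}\ \ (i\in[m]),\qquad
    s_{m+2}=z_{m+1}-2m\tau.
  \end{equation}

  First, let $z$ be an AAR solution. By Lemma~\ref{lem:sign}, there
  are signs $\sigma_i\in\{\pm1\}$ with $|s_i|=\sigma_is_i$ on~$\Unc$.
  With $\pi_i=\sigma_i\sigma_{i+1}\dotsm\sigma_m$, the
  recursion~\eqref{eq:tent} yields
  \begin{equation}
    \label{eq:unroll}
    \sigma_ms_m=2\pi_1z_0-\sum_{i=1}^m\pi_ip_i .
  \end{equation}
  Hence, $|s_m|=\theta-\pi^\top v$ with the constant
  $\theta=2\pi_1z_0-\pi^\top c$. This gives the formula for~$z_0$ and
  the left inequality in~\eqref{eq:key}. At a point with $\tau<0$, we
  have $s_{m+2}>0$. Thus, $s_{m+2}\geq0$ on all of~$\Unc$, that is,
  $z_{m+1}\geq2m\tau$. At a point with $\tau>0$, this forces
  $s_{m+1}<0$. Thus, $s_{m+1}\leq0$ on all of~$\Unc$ and
  \begin{equation}
    \label{eq:last}
    \gamma+m(1+\tau)-|s_m|=-s_{m+1}\geq\max\{0,2m\tau\}.
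  \end{equation}
  This is equivalent to the right inequality in~\eqref{eq:key}.

  Conversely, let $(\pi,\theta)$ satisfy~\eqref{eq:key}. Set
  $\sigma_m=\pi_m$ and $\sigma_i=\pi_i\pi_{i+1}$ for $i<m$, and define
  affine functions by
  \begin{equation*}
    a_m=\theta-\pi^\top v,\qquad
    a_{i-1}=p_i+\sigma_ia_i\quad(i=m,\dotsc,1).
  \end{equation*}
  We have $0\leq a_m\leq m+1=c_m-1$ on~$\Unc$. If
  $0\leq a_i\leq c_i-1$, then $|v_i|\leq1$ implies
  $0\leq a_{i-1}\leq2c_i\leq3c_i-1$. By induction, all $a_i$ are
  nonnegative. Unrolling $a_i=\sigma_i(a_{i-1}-p_i)$ as
  in~\eqref{eq:unroll} gives $a_m=\pi_1a_0-\sum_i\pi_ip_i$, so
  $a_0=\pi_1(\theta+\pi^\top c)=2z_0$. In particular, $z_0\geq0$.
  By~\eqref{eq:tent}, the rule generated by~$z_0$ has
  $s_i=\sigma_ia_i$ for $i\in[m]$. The right inequality
  in~\eqref{eq:key} gives~\eqref{eq:last}, and therefore
  $s_{m+1}\leq0\leq s_{m+2}$. No $s_i$ changes its sign, so the rule
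  is an AAR solution by Lemma~\ref{lem:sign}.
\end{proof}

Now let $\gamma=1$ and $u=(\tau,v)\in\R\times\R^m$. We denote the
resulting data of~\eqref{eq:lcp} by $q^m$, $M^m$, and $T^m$. They are
integral, they depend only on~$m$, and $T^m$ has full column rank. For
a compact and possibly empty set $K\subseteq[-1,1]^m$, let
\begin{equation*}
  \Unc(K)=\bigl\{(\tau,v)\colon \|v\|_\infty\leq1-|\tau|,\
  x^\top v\leq1-|\tau|\text{ for all }x\in K\bigr\}.
\end{equation*}
This set is convex and compact, and it contains the unit
$\ell_1$-ball.

\begin{theorem}
  \label{thm:main}
  Let $m\geq2$ and $h=1$.
  \begin{enumerate}
  \item[(a)] For every compact $K\subseteq[-1,1]^m$, the AAR solutions
    of LCP$(q^m,M^m,T^m,\Unc(K))$ correspond bijectively to the
    vectors $\pi\in K\cap\{\pm1\}^m$.
  \item[(b)] Given an MILP with $m$ binary variables, one can compute
    in polynomial time an inequality description of a polytope $\Unc$
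    with $0\in\relint(\Unc)$ such that the AAR solutions of
    LCP$(q^m,M^m,[T^m\ 0],\Unc)$ correspond bijectively to the
    feasible binary vectors~$\pi$ of the MILP.
  \end{enumerate}
  In both cases, the correspondence is given by
  $z_m+w_m=1-\pi^\top v$.
\end{theorem}
\begin{proof}
  (a) We claim that~\eqref{eq:key} holds on $\Unc(K)$ if and only if
  $\theta=1$ and $\pi\in K$. If $\theta=1$ and $\pi\in K$, the left
  inequality holds by the definition of $\Unc(K)$, and the right one
  follows from $-\pi^\top v\leq m\|v\|_\infty$. Now
  assume~\eqref{eq:key}. The point $(1,0)$ gives $\theta\leq1$, and
  the point $(0,\pi_1e_1)$ gives $\theta\geq1$. Suppose that
  $\pi\notin K$. Since $\pi$ is the only point~$x$ of the cube with
  $\pi^\top x=m$ and $K$ is compact, there is $\rho\in[1,m)$ with
  $\pi^\top x\leq\rho$ for all $x\in K$. Then $(0,\pi/\rho)\in\Unc(K)$,
  and at this point $\theta-\pi^\top v=1-m/\rho<0$. This contradiction
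  proves the claim. Different vectors~$\pi$ give different functions
  $1-\pi^\top v$ on $\Unc(K)$, so (a) follows from
  Theorem~\ref{thm:char}.

  (b) Let $K=\{x\colon Ax+By\leq d\text{ for some }y\}$. Its binary
  points are the feasible binary vectors. We test by linear
  programming whether $K$ is empty, and if so, we take
  $\Unc=\Unc(\emptyset)$. Otherwise, duality shows that $\Unc(K)$ is
  the projection of the polyhedron of all $(\tau,v,\lambda)$ with
  \begin{equation*}
    \|v\|_\infty\leq1-|\tau|,\quad\lambda\geq0,\quad A^\top\lambda=v,
    \quad B^\top\lambda=0,\quad d^\top\lambda\leq1-|\tau|.
  \end{equation*}
  Lemma~\ref{lem:lift} yields a polytope~$\Unc$ with projection
  $\Unc(K)$. Theorem~\ref{thm:char} applies to~$\Unc$, and
  condition~\eqref{eq:key} involves only $\tau$ and~$v$. Hence, the
  argument for~(a) applies without change.
\end{proof}

\begin{example}
  For $m=2$, we have
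  \begin{equation*}
    M^m=
    \begin{bmatrix}
      0&0&0&0&0\\2&1&0&0&0\\2&2&1&0&0\\2&2&2&1&0\\0&0&0&1&1
    \end{bmatrix},
    \qquad
    q^m+T^mu=-
    \begin{pmatrix}
      0\\12+v_1\\16+v_1+v_2\\19+v_1+v_2+2\tau\\4\tau
    \end{pmatrix}.
  \end{equation*}
  There is no AAR solution on the bipyramid
  $\|v\|_\infty\leq1-|\tau|$. After adding the inequality
  $v_1-v_2\leq1-|\tau|$, there is exactly one, namely
  \begin{equation*}
    z=(9/2,\ 3+v_1,\ 1-v_1+v_2,\ 2+2\tau+v_1-v_2,\ 0).
  \end{equation*}
\end{example}

\begin{remark}
  \label{rem:rank}
  In~\cite{BS}, $T$ is normalized to have full column rank, but the
  MILP in Theorem~2 there and its proof do not use this. In
  Theorem~\ref{thm:main}(b), $T$ has zero columns. Deleting them
  amounts to replacing $\Unc$ by $\Unc(K)$, which leaves the solutions
  unchanged but may increase the number of inequalities exponentially.
  Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:eth} thus rely on
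  allowing these columns. The lower bounds in Theorem~\ref{thm:oracle}
  and Corollary~\ref{cor:np} hold with full column rank.
\end{remark}

Passing from an MILP to an AAR LCP by Theorem~\ref{thm:main} and back
by~\cite{BS} costs only three binary variables. A substantially better
reformulation could therefore be applied repeatedly. The following
argument is in the spirit of the exponential amplification of Paturi
and Pudl\'ak~\cite{PP}. Recall that the ETH~\cite{IP} excludes
algorithms with running time $2^{o(\nu)}$ for 3-SAT with $\nu$
variables.

\begin{corollary}
  \label{cor:eth}
  Assume the ETH and let $\psi(n)\to\infty$. No polynomial-time
  algorithm maps every instance of order~$n$ from
  Theorem~\ref{thm:main}(b) to an MILP with at most
  $\max\{0,\,n-\psi(n)\,n/\log n\}$ binary variables that is feasible
  if and only if the instance has an AAR solution.
\end{corollary}
\begin{proof}
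  Suppose that such an algorithm exists. By a \emph{round} we mean the
  reduction of Theorem~\ref{thm:main}(b) followed by this algorithm. A
  round preserves feasibility and infeasibility. There is a constant
  $\kappa\geq2$ such that its running time and output length are at
  most $L^\kappa$ on inputs of length $L\geq2$.

  We write a 3-SAT formula with $\nu$ variables as an MILP with $\nu$
  binary variables and length $\nu^{O(1)}$. We then perform
  $t=\lfloor\log\nu/(2\log\kappa)\rfloor$ rounds, stopping early if at
  most $\sqrt\nu$ binary variables remain. Since
  $\kappa^t\leq\sqrt\nu$, the total time and the final length are
  $\nu^{O(\sqrt\nu)}$. Let $\psi_\nu=\inf_{n\geq\sqrt\nu}\psi(n)$,
  which tends to infinity. If a round starts with $m$ binary
  variables, where $\sqrt\nu<m\leq\nu$, then
  $m\leq n\leq m+O(\log\nu)$, and for large~$\nu$ we obtain
  \begin{equation*}
    n-\frac{\psi(n)\,n}{\log n}
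    \leq m+O(\log\nu)-\frac{\psi_\nu m}{\log(2\nu)}
    \leq m\Bigl(1-\frac{\psi_\nu}{2\log\nu}\Bigr)
    \leq m\,e^{-\psi_\nu/(2\log\nu)}.
  \end{equation*}
  The final MILP thus has at most
  $\max\{\sqrt\nu,\ \nu e^{-t\psi_\nu/(2\log\nu)}\}=o(\nu)$ binary
  variables. Solving one linear program for each of their assignments
  decides the formula in time $2^{o(\nu)}$.
\end{proof}

Our last main result needs no complexity assumption. Suppose that
$q$, $M$, and $T$ are rational and that $\Unc$ is a polytope that can
be described by inequalities of encoding length at most~$\varphi$
each. An algorithm is given $q$, $M$, $T$, $h$, and~$\varphi$, and it
can access $\Unc$ through an oracle that answers two kinds of queries.
Given a point, the oracle confirms that it lies in~$\Unc$ or returns a
valid inequality that cuts it off. Given a linear function, the oracle
returns a vertex of~$\Unc$ that maximizes it. The algorithm has to be
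correct for every such oracle.

\begin{theorem}
  \label{thm:oracle}
  In this model, the existence of an AAR solution can be decided with
  $2^n$ times polynomially many queries and operations. For the data
  $q^m,M^m,T^m$ of order $n=m+3$ and $h=1$, every deterministic
  algorithm needs at least $2^{n-3}$ queries in the worst case, and
  every randomized algorithm with error probability at most $1/3$
  needs at least $2^{n-3}/3$. This holds even if $\Unc$ is described
  by inequalities with all data in $\{0,\pm1\}$.
\end{theorem}
\begin{proof}
  For the upper bound, we use the observation behind Theorem~1
  in~\cite{BS}. For an AAR solution and each~$i$, one of $z_i$
  and~$w_i$ vanishes on~$\Unc$, since otherwise both would be positive
  at a midpoint. For a set~$I$ of indices, let $P_I$ be the set of all
  $(D,r)$ such that the first $h$ rows of~$D$ vanish and
  \begin{equation*}
    w_i(u)=0\leq z_i(u)\ \ (i\in I),\qquad
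    z_i(u)=0\leq w_i(u)\ \ (i\notin I)
  \end{equation*}
  holds at all vertices~$u$ of~$\Unc$. The AAR solutions form the
  union of these $2^n$ polyhedra. Each constraint has polynomial
  encoding length, and $3n$ optimization queries solve the separation
  problem for~$P_I$. Under these two conditions, the ellipsoid method
  decides in oracle-polynomial time whether $P_I$ is
  empty~\cite[Section~6.4]{GLS}.

  For the lower bound, we hide a vertex of the cube, as is customary
  in the information complexity of mixed-integer convex
  optimization~\cite{BJKM}. Let
  $K_0=\{0,\pm1\}^m\setminus\{\pm1\}^m$, $\Unc_0=\Unc(K_0)$, and
  $\Unc_\pi=\Unc(K_0\cup\{\pi\})\subseteq\Unc_0$ for
  $\pi\in\{\pm1\}^m$. By Theorem~\ref{thm:main}(a), an AAR solution
  exists for each $\Unc_\pi$ but not for~$\Unc_0$. A point
  $(\tau,v)\in\Unc_0$ lies outside $\Unc_\pi$ for at most one~$\pi$.
  Indeed, if $\pi^\top v$ and $(\pi')^\top v$ both exceeded $1-|\tau|$
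  with $\pi\neq\pi'$, then the constraint for
  $(\pi+\pi')/2\in K_0$ would be violated.

  Fix an oracle for~$\Unc_0$, and let the oracle for $\Unc_\pi$ give
  the same answer whenever that answer is correct. An inequality that
  is valid for $\Unc_0$ is valid for every~$\Unc_\pi$. A confirmed
  point or an optimal vertex remains a correct answer as long as it
  lies in~$\Unc_\pi$. Hence, a run with at most $Q$ queries
  on~$\Unc_0$ coincides with the run on $\Unc_\pi$ for all but at most
  $Q$ vectors~$\pi$. A deterministic algorithm therefore needs
  $Q\geq2^m$. For a randomized algorithm and a uniformly random~$\pi$,
  the two runs with the same random bits differ with probability at
  most $Q/2^m$, and this probability has to be at least~$1/3$.
\end{proof}

\section{Remarks and Extensions}
\label{sec:remarks}

We now locate our matrices among the classes of LCP theory and then
vary the role of the variable~$z_0$.

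\subsection{Semidefinite and Sufficient Matrices}

A matrix $M$ is \emph{column sufficient} if $x_i(Mx)_i\leq0$ for
all~$i$ implies $x_i(Mx)_i=0$ for all~$i$. It is \emph{row sufficient}
if $M^\top$ is column sufficient. Positive semidefinite matrices have
both properties~\cite{CPV}.

\begin{proposition}
  \label{prop:class}
  Every $M\in\Low$ of order $n\geq2$ is row sufficient. Moreover, for
  every $\varepsilon\in(0,1]$, there is a positive diagonal
  matrix~$\Delta$ such that $M'=\Delta M\Delta^{-1}\in\Low$ and
  $M'+\varepsilon e_0e_0^\top$ is positive definite.
\end{proposition}
\begin{proof}
  Let $x\neq0$ satisfy $x_i(M^\top x)_i\leq0$ for all~$i$, and let $j$
  be the largest index with $x_j\neq0$. If $j\geq1$, then
  $x_j(M^\top x)_j=x_j^2>0$. Hence, $j=0$ and $M^\top x=0$.

  Next, let $\mu=\max_{i,j}|M_{ij}|\geq1$,
  $\delta=\varepsilon/(n\mu)$, and
  $\Delta=\diag(1,\delta,\dotsc,\delta^{n-1})$. The strictly lower
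  triangular part $E$ of~$M'$ has the entries $\delta^{i-j}M_{ij}$, so
  $\|E\|_2<n\mu\delta=\varepsilon$. Thus,
  $x^\top(M'+\varepsilon e_0e_0^\top)x
  \geq(\varepsilon-\|E\|_2)\|x\|_2^2>0$ for $x\neq0$.
\end{proof}

The map $z\mapsto\Delta z$ is a bijection between the AAR solutions of
LCP$(q,M,T,\Unc)$ and those of LCP$(\Delta q,M',\Delta T,\Unc)$. For
fixed rational~$\varepsilon$, the scaling takes polynomial time, so
all our lower bounds hold for the scaled matrices. For NP-hardness,
one uncertain parameter is enough.

\begin{corollary}
  \label{cor:np}
  Fix a rational $\varepsilon\in(0,1]$. Deciding whether an AAR
  solution exists is NP-complete for $\Unc=[-1,1]$, $h=1$, and
  rational data satisfying~\eqref{eq:shape} for which
  $M+\varepsilon e_0e_0^\top$ is positive definite.
\end{corollary}
\begin{proof}
  An index set $I$ with $P_I\neq\emptyset$ is a certificate. For
  hardness, we reduce from the partition problem~\cite{Karp}: given
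  positive integers $b_1,\dotsc,b_m$, is there $\pi\in\{\pm1\}^m$ with
  $\pi^\top b=0$? Consider~\eqref{eq:lcp} with $\gamma=0$, $\tau=u$,
  and $v=ub/\|b\|_1$. Evaluating~\eqref{eq:key} at $u=\pm1$ gives
  $\theta=0$ and $\pi^\top b=0$, and these two equations
  imply~\eqref{eq:key}. Now apply Theorem~\ref{thm:char} and
  Proposition~\ref{prop:class}.
\end{proof}

The two kinds of sufficiency behave very differently in the oracle
model. If $M$ is column sufficient, the solution set of LCP$(q,M)$ is
convex~\cite{CPV}, and the argument of \cite[Section~4.1]{BS} carries
over as follows. Let $I$ be the union of the supports of the nominal
solutions. By convexity, all nominal solutions have $w_i=0$ for
$i\in I$, and they have $z_i=0$ for $i\notin I$ by definition. A
nonnegative affine function on~$\Unc$ that vanishes at
$0\in\relint(\Unc)$ vanishes identically, so all AAR solutions lie
in~$P_I$. Finding $I$ may take long, but it requires no query. Hence,
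polynomially many queries suffice for column sufficient matrices,
whereas row sufficient matrices require $2^{n-3}$ in the worst case.

\subsection{Problems Without Here-and-Now Variables}

The proof of Theorem~\ref{thm:char} uses that $z_0$ is constant. A
different construction avoids this at the price of logarithmically
many additional rows. It combines the check bits of
Berger~\cite{Berger}, the deformed cube of Klee and Minty~\cite{KM},
and the inequalities of McCormick~\cite{McCormick}.

\begin{theorem}
  \label{thm:adjustable}
  Let $h=0$, $m\geq2$, and $n=m+\lceil\log_2(m+1)\rceil+6$. There are
  integral data $q,M,T$ of order~$n$ that satisfy~\eqref{eq:shape},
  depend only on~$m$, are computable in time polynomial in~$m$, and
  have the following properties.
  \begin{enumerate}
  \item[(a)] Given an MILP with $m$ binary variables, one can compute
    in polynomial time an inequality description of a polytope $\Unc$
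    with $0\in\relint(\Unc)$ such that the AAR solutions of
    LCP$(q,M,[T\ 0],\Unc)$ correspond bijectively to the feasible
    binary vectors of the MILP.
  \item[(b)] In the oracle model with $\varphi$ polynomial in~$m$,
    every deterministic algorithm needs at least
    $2^{m-1}=\Omega(2^n/n)$ queries in the worst case for these data.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Let $\ell=\lceil\log_2(m+1)\rceil$ and $N=m+\ell$. Define $b\in\R^N$
  by $b_i=1$ for $i\in[m]$ and $b_{m+j}=2^{j-1}\leq m$ for
  $j\in[\ell]$, and let $H$ be the hyperplane
  $\sum_ib_i(x_i+1)/2=m$. By the uniqueness of binary expansions,
  every vector in $\{\pm1\}^m$ has exactly one extension in
  $X=H\cap\{\pm1\}^N$.

  \emph{The LCP.} The uncertain parameters are $\tau\in[-1,1]$,
  $v\in[-1,1]^N$, and $\alpha,\beta\in\R$. All uncertainty sets below
  have the form $[-1,1]\times\Unc'$, where the first factor is the
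  range of~$\tau$. Let $\delta=1/(16m)$ and $p=2b+v$, so that
  $1\leq p_i\leq3m$. We set $w_0=0$ and $w_i=z_i+s_i$ for
  $i\in[N+5]$, where
  \begin{align*}
    s_1&=(z_0-1)/\delta,
    &s_{i+1}&=(s_i+2z_i-p_i)/\delta\quad(i\in[N]),\\
    s_{N+2}&=s_{N+1}+2z_{N+1}-1-\tau,
    &s_{N+3}&=z_{N+2}-2\tau,\\
    s_{N+4}&=s_1+\dotsb+s_N-\alpha,
    &s_{N+5}&=s_1+\dotsb+s_N-\beta.
  \end{align*}
  Expanding the recursion gives integral data of order $N+6$ and
  polynomial encoding length that satisfy~\eqref{eq:shape}.

  Consider an AAR solution. As in the proof of Theorem~\ref{thm:char},
  we get $s_{N+2}\leq0\leq s_{N+3}$ and thus
  $|s_{N+1}|\leq1-|\tau|$. The affine function $s_{N+1}$ vanishes for
  $\tau=\pm1$, so it vanishes identically. By Lemma~\ref{lem:sign},
  there is $\sigma\in\{\pm1\}^N$ with
  \begin{equation}
    \label{eq:back}
    s_{N+1}=0,\qquad s_i=\sigma_i(p_i+\delta s_{i+1})\ \ (i\in[N]),
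    \qquad z_0=1+\delta s_1.
  \end{equation}
  Conversely, for any~$\sigma$, these equations define affine
  functions. Backward induction gives $0<p_i+\delta s_{i+1}\leq4m$,
  and hence $z_0>0$. The rule generated by this $z_0$ has exactly the
  values $s_1,\dotsc,s_{N+1}$ in~\eqref{eq:back}, as well as
  $s_{N+2}=-1-\tau\leq0$ and $s_{N+3}=1-\tau\geq0$. Different
  vectors~$\sigma$ give different rules.

  It remains to examine the last two rows. Let $g_0^\sigma=0$ and
  $g_j^\sigma=\sigma_j(1+\delta g_{j-1}^\sigma)$ for $j\in[N]$, which
  defines $g^\sigma\in[-2,2]^N$. Induction on~$j$ shows that
  \begin{equation*}
    \sum_{i=1}^js_i=\sum_{i=1}^jg_i^\sigma p_i+\delta g_j^\sigma s_{j+1},
  \end{equation*}
  so $s_1+\dotsb+s_N=p^\top g^\sigma$. The AAR solutions thus
  correspond bijectively to those~$\sigma$ for which neither
  $p^\top g^\sigma-\alpha$ nor $p^\top g^\sigma-\beta$ changes its
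  sign.

  \emph{The uncertainty set.} For a compact set
  $K\subseteq H\cap[-1,1]^N$, let $C(K)$ be the compact set of all
  $g\in[-2,2]^N$ for which there are $x\in K$ and $t\in\R^N$ with
  \begin{equation}
    \label{eq:mccormick}
    g_j=x_j+\delta t_j,\quad
    |t_j-g_{j-1}|\leq2(1-x_j),\quad
    |t_j+g_{j-1}|\leq2(1+x_j)
  \end{equation}
  for all $j\in[N]$, where $g_0=0$. For $x=\sigma\in\{\pm1\}^N$, the
  two inequalities say precisely that $t_j=\sigma_jg_{j-1}$, so
  $C(\{\sigma\})=\{g^\sigma\}$. With $R=6mN+2$, let
  \begin{equation*}
    W(K)=\bigl\{(v,\alpha,\beta)\in[-1,1]^N\times[-R,R]^2\colon
    \alpha\leq p^\top g\leq\beta\text{ for all }g\in C(K)\bigr\}.
  \end{equation*}
  Since $|p^\top g|\leq R-2$ for all $g\in[-2,2]^N$, the point
  $(0,1-R,R-1)$ lies in the interior of this convex set. We use it as
  the nominal point, which shifts $q$ by an integral vector that
  depends only on~$m$. At this point, $\alpha<p^\top g^\sigma<\beta$.
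  Hence, if $\Unc'$ projects onto $W(K)$, then $\sigma$ yields an AAR
  solution if and only if
  \begin{equation}
    \label{eq:test}
    \alpha\leq p^\top g^\sigma\leq\beta\quad\text{on }W(K).
  \end{equation}

  We claim that~\eqref{eq:test} is equivalent to $\sigma\in K$. If
  $\sigma\in K$, then $g^\sigma\in C(K)$ and~\eqref{eq:test} holds.
  Let $\sigma\notin K$. If $C(K)$ is empty, then~\eqref{eq:test} fails
  for $\alpha=R$. Otherwise, take any $g\in C(K)$ with corresponding
  $x$ and~$t$, and set $\xi=x-\sigma\neq0$ and $\eta=g-g^\sigma-\xi$.
  By~\eqref{eq:mccormick}, we have
  $|t_j-\sigma_jg_{j-1}|\leq2|\xi_j|$. With $\xi_0=\eta_0=0$, it
  follows that
  \begin{equation*}
    |\eta_j|=\delta\,|t_j-\sigma_jg_{j-1}^\sigma|
    \leq\delta\bigl(2|\xi_j|+|\xi_{j-1}|+|\eta_{j-1}|\bigr).
  \end{equation*}
  Summing over $j$ gives
  $\|\eta\|_1\leq\frac{3\delta}{1-\delta}\|\xi\|_1\leq4\delta\|\xi\|_1$,
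  and so $|p^\top\eta|\leq\frac34\|\xi\|_1$ for all $v\in[-1,1]^N$.
  Note that $\sigma^\top\xi=-\|\xi\|_1$ and that $b^\top\xi$ does not
  depend on the choice of $x\in H$. If $b^\top\xi\geq0$, we choose
  $v=-\sigma$ and obtain
  \begin{equation*}
    p^\top(g-g^\sigma)=2b^\top\xi+\|\xi\|_1+p^\top\eta>0
    \quad\text{for every }g\in C(K).
  \end{equation*}
  Then~\eqref{eq:test} fails for $\alpha=\min_{g\in C(K)}p^\top g$ and
  $\beta=R$. If $b^\top\xi<0$, we choose $v=\sigma$ and obtain
  $p^\top(g-g^\sigma)<0$ for every $g\in C(K)$ in the same way.
  Then~\eqref{eq:test} fails for $\alpha=-R$ and
  $\beta=\max_{g\in C(K)}p^\top g$. This proves the claim.

  \emph{Proof of (a).} Add $\ell$ binary variables and the equation
  of~$H$ to the MILP, and let $K$ be the projection of its linear
  relaxation onto the $N$ binary coordinates. Then $C(K)$ is the
  projection of a polyhedron of polynomial size. If it is empty,
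  $W(K)$ is a box. Otherwise, dualizing
  $\alpha\leq\min_{g\in C(K)}p^\top g$ and
  $\max_{g\in C(K)}p^\top g\leq\beta$ writes $W(K)$ as the projection
  of a polyhedron of polynomial size. Lemma~\ref{lem:lift}
  provides~$\Unc'$.

  \emph{Proof of (b).} Let $K_0$ be the finite set of midpoints of
  pairs of distinct vectors in~$X$. There is no AAR solution for
  $\Unc'=W(K_0)$, and there is one for $\Unc'=W(K_0\cup\{\sigma\})$
  for each $\sigma\in X$. These polytopes are described by
  inequalities of polynomial encoding length, which come from the
  vertices of the polytopes $C(\{x\})$. The
  conditions~\eqref{eq:mccormick} are convex in $(g,x,t)$, so $C(K_0)$
  contains $(g^\sigma+g^{\sigma'})/2$ for all distinct
  $\sigma,\sigma'\in X$. A point of $W(K_0)$ thus violates
  $\alpha\leq p^\top g^\sigma$ for at most one $\sigma\in X$, and
  likewise for $p^\top g^\sigma\leq\beta$. As in the proof of
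  Theorem~\ref{thm:oracle}, at least $|X|/2=2^{m-1}$ queries are
  needed.
\end{proof}

The proof of Corollary~\ref{cor:eth} only uses
$m\leq n\leq m+O(\log m)$. It therefore also applies to the instances
of Theorem~\ref{thm:adjustable}(a), in which all variables are
adjustable.

\subsection{Mixed LCPs}

The first half of the proof of Theorem~\ref{thm:char} does not use
$z_0\geq0$, and the second half derives this inequality
from~\eqref{eq:key}. We may thus delete row~$0$ and regard $z_0$ as a
free here-and-now variable whose associated equation is $0=0$. After
the scaling of Proposition~\ref{prop:class}, this is a mixed LCP in
the sense of \cite[Section~4.4]{BS} whose complementarity block is
positive definite. Hence, Theorem~\ref{thm:main},
Corollaries~\ref{cor:eth} and~\ref{cor:np}, and the lower bounds of
Theorem~\ref{thm:oracle} also hold for mixed LCPs with a positive
definite block of order $n-1$ and a single free, non-adjustable
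variable.

\begin{thebibliography}{99}

\bibitem{BJKM}
A.~Basu, H.~Jiang, P.~Kerger, and M.~Molinaro.
Information complexity of mixed-integer convex optimization.
In: \emph{Proceedings of IPCO}, 2023.

\bibitem{BGGN}
A.~Ben-Tal, A.~Goryashko, E.~Guslitzer, and A.~Nemirovski.
Adjustable robust solutions of uncertain linear programs.
\emph{Mathematical Programming} 99 (2004), 351--376.

\bibitem{Berger}
J.~M. Berger.
A note on error detection codes for asymmetric channels.
\emph{Information and Control} 4 (1961), 68--73.

\bibitem{BLRS}
C.~Biefel, F.~Liers, J.~Rolfes, and M.~Schmidt.
Affinely adjustable robust linear complementarity problems.
\emph{SIAM Journal on Optimization} 32 (2022), 152--172.

\bibitem{BS}
C.~Biefel and M.~Schmidt.
On the relation between affinely adjustable robust linear
complementarity and mixed-integer linear feasibility problems.
arXiv:2208.13445, 2022.

\bibitem{CWZ}
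A.~Cevallos, S.~Weltge, and R.~Zenklusen.
Lifting linear extension complexity bounds to the mixed-integer setting.
In: \emph{Proceedings of SODA}, 2018. arXiv:1712.02176.

\bibitem{Chung}
S.~J. Chung.
NP-completeness of the linear complementarity problem.
\emph{Journal of Optimization Theory and Applications} 60 (1989), 393--399.

\bibitem{CPS}
R.~W. Cottle, J.-S. Pang, and R.~E. Stone.
\emph{The Linear Complementarity Problem}. SIAM, 2009.

\bibitem{CPV}
R.~W. Cottle, J.-S. Pang, and V.~Venkateswaran.
Sufficient matrices and the linear complementarity problem.
\emph{Linear Algebra and its Applications} 114/115 (1989), 231--249.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{IP}
R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT.
\emph{Journal of Computer and System Sciences} 62 (2001), 367--375.

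\bibitem{Karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In: \emph{Complexity of Computer Computations}. Plenum, 1972, 85--103.

\bibitem{KM}
V.~Klee and G.~J. Minty.
How good is the simplex algorithm?
In: \emph{Inequalities III}. Academic Press, 1972, 159--175.

\bibitem{KMNY}
M.~Kojima, N.~Megiddo, T.~Noma, and A.~Yoshise.
\emph{A Unified Approach to Interior Point Algorithms for Linear
Complementarity Problems}. LNCS 538. Springer, 1991.

\bibitem{McCormick}
G.~P. McCormick.
Computability of global solutions to factorable nonconvex programs: Part~I.
\emph{Mathematical Programming} 10 (1976), 147--175.

\bibitem{Murty}
K.~G. Murty.
Computational complexity of complementary pivot methods.
\emph{Mathematical Programming Study} 7 (1978), 61--73.

\bibitem{PP}
R.~Paturi and P.~Pudl\'ak.
On the complexity of circuit satisfiability.
In: \emph{Proceedings of STOC}, 2010, 241--250.

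\bibitem{PKGH}
M.~Poss, J.~Kurtz, M.~Goerigk, and D.~Henke.
The complexity landscape of robust (integer) linear programming.
arXiv:2608.21574, 2026.

\bibitem{Schrijver}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{SC}
N.~Sugishita and M.~Carvalho.
Complexity of bilevel linear and bilevel pricing problems with a single
upper-level variable. arXiv:2510.21126.

\bibitem{XS}
Y.~Xie and U.~V. Shanbhag.
On robust solutions to uncertain linear complementarity problems and
their variants.
\emph{SIAM Journal on Optimization} 26 (2016), 2120--2159.

\end{thebibliography}

\end{document}
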